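# On the Sample Complexity of Distribution-Free SHAP Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

SHAP explanations are defined by conditional expectations under the data distribution, which in practice is known only through samples. We ask how many samples are needed to certify the explanations of a given bounded model on $n$ discrete features. The certificate must be valid whatever the distribution is, and it bounds the root-mean-square error in the total score of every group of features. Our lower bounds apply at every *$\delta$-positive* distribution: one in which each feature value has probability at least a constant $\delta$ given all other features.

First, we show that for every such model and distribution, the sample complexity is governed by the number $d$ of randomly chosen features needed to predict the model's output. Polynomially many samples suffice at every fixed accuracy if and only if $d=O(\log n)$ at every fixed accuracy. Second, for every $\delta$-positive fully-factorized distribution and every bounded model, a random change of distribution that $2^{\Omega(n)}$ samples cannot detect divides the prediction among large enough constant-size groups in approximately any prescribed proportions. Finally, a truncated form of SHAP on the empirical distribution achieves our upper bound in polynomial time.

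## 1 Introduction

The SHAP explanation of Lundberg and Lee (2017) divides a prediction among the input features. It measures how the conditional expectation of the model changes as the features are revealed in random order. The explanation therefore depends on the data distribution as well as on the model.

Van den Broeck, Lykov, Schleich and Suciu (2021) studied the cost of computing it when the distribution is part of the input. They proved that SHAP is equivalent to computing expectations over fully-factorized distributions, and gave hardness results for naive Bayes and empirical distributions. Arenas et al. (2023) and Marzouk et al. (2025) classify further cases. In applications, however, each of these distributions stands in for an unknown one. Many methods estimate the required conditional expectations from data (Aas et al. 2021; Frye et al. 2021; Olsen and Christensen 2026). Given good estimates, one can build asymptotic confidence intervals for global Shapley importance (Williamson and Feng 2020; Gnasso 2026).

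This leaves open when the data actually determine the explanation. Sundararajan and Najmi (2020) observe that SHAP degenerates on sparse empirical distributions. Kumar et al. (2020) point to the exponential number of distributions that must be modeled, and Chen et al. (2022) note that the quality of an estimate is difficult to assess. There are impossibility theorems for distribution-free conditional independence testing (Shah and Peters 2020) and for inference on a regression function (Barber 2020; Lee and Barber 2021). They do not settle the question, because SHAP averages *differences* of conditional expectations, and the uncertain terms may cancel. The sum of all scores, for example, is always easy to estimate.

We answer the question separately for each model and each $\delta$-positive distribution.

1. The number of samples needed for a distribution-free certificate is exponential in the number of random features needed to predict the model (Theorem 1). This reverses the computational picture. At a $\delta$-positive fully-factorized distribution, every model of constant variance needs $2^{\Omega(n)}$ samples for a small constant accuracy. At a naive Bayes distribution with uniformly informative features, the model that returns the class needs a number of samples independent of $n$.

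2. The uncertainty can cover the whole explanation. Suppose a small constant fraction of the features says little about a classifier's output. Then an undetectable change of distribution can move almost the entire score to any large enough constant-size group of features. Under a similar condition, it can install the explanation of a different prediction problem (Theorem 6). Earlier attacks alter the model (Slack et al. 2020) or bias the background sample of marginal SHAP (Laberge et al. 2023). Here the model is unchanged and the scores are the exact conditional ones.

3. The upper bound holds for all distributions and is achieved by one polynomial-time algorithm. It evaluates small coalitions on the empirical distribution, and uses held-out data to check that the larger coalitions do not matter.

## 2 Background and Problem Statement

There are $n$ features $\mathbf X=(X_1,\dots,X_n)$, each with between $2$ and $q$ values. The instance space is $\mathcal X$ and the model is a function $F:\mathcal X\to[0,1]$. We identify features with their indices, and a *group* is a subset of $[n]$. For a distribution $\Pr$ on $\mathcal X$, we write $\|f\|=\mathbf E[f(\mathbf X)^2]^{1/2}$. Logarithms are natural, and TV is total variation distance.

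### 2.1 SHAP Explanations

Let $v(S)=\mathbf E[F\mid \mathbf X_S]$, viewed as a function of the instance. For a uniformly random permutation $\pi$, let $S_t=\{\pi_1,\dots,\pi_t\}$.

**Definition 1 (SHAP Score).** The score of a group $G$ is
$$\mathrm{SHAP}(G)=\mathbf E_\pi\sum_{t:\,\pi_t\in G}\big(v(S_t)-v(S_{t-1})\big).$$
The truncated score $\mathrm{SHAP}^{\le k}(G)$ keeps only the terms with $t\le k$.

The score of a singleton is the usual SHAP score, and the score of a group is the sum over its members.

Let $\mathrm{mse}(S)=\|F-v(S)\|^2$, and let $\rho(t)$ be its average over the sets of size $t$. The function $\rho$ is non-increasing, and we put $\rho(t)=0$ for $t>n$. We use two properties of the scores.

First, for fixed $\pi$ the sequence $v(S_t)$ is a martingale, so its increments are orthogonal. By Jensen's inequality,
$$\|\mathrm{SHAP}(G)-\mathrm{SHAP}^{\le t}(G)\|^2\le\rho(t),\qquad \|\mathrm{SHAP}(G)\|^2\le \mathrm{Var}(F).\tag{1}$$
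Scores are linear in $F$. Hence changing $F$ by at most $\gamma$ pointwise changes each group score by at most $\gamma$ in norm.

Second, $\mathbf E[F\,v(S)]=\mathbf E[F^2]-\mathrm{mse}(S)$. If $\pi^{<i}$ is the set of features preceding $i$, then
$$\mathbf E[F\cdot\mathrm{SHAP}(\{i\})]=\mathbf E_\pi\big[\mathrm{mse}(\pi^{<i})-\mathrm{mse}(\pi^{<i}\cup\{i\})\big].\tag{2}$$
The right side is the variance-based Shapley value of Owen (2014).

### 2.2 Statistical Problems

An *explainer* receives $m\ge1$ independent samples. It either abstains or answers with functions $\hat\phi_1,\dots,\hat\phi_n:\mathcal X\to\mathbb R$. We write $\hat\phi(G)=\sum_{i\in G}\hat\phi_i$. The answer is *$\varepsilon$-correct* if
$$\|\hat\phi(G)-\mathrm{SHAP}(G)\|\le\varepsilon\quad\text{for every group }G,$$
where the scores and the norm refer to the distribution that produced the samples.

We measure error on groups because individual scores may all be of order $1/n$, in which case the answer $0$ would be accurate for each one. Accuracy $\varepsilon/n$ for every feature implies $\varepsilon$-correctness, so our lower bounds also apply to that goal.

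**Definition 2 (Sample Complexity).** An explainer is *sound* if, under every distribution on $\mathcal X$, it gives an answer that is not $\varepsilon$-correct with probability at most $0.1$. The *sample complexity* $m^*(\varepsilon)$ of $(F,\Pr)$ is the least $m$ for which some sound explainer answers with probability at least $0.9$ under $\Pr$.

The explainer may be designed for the pair $(F,\Pr)$ and may use unlimited time. It only has to avoid wrong answers when the data come from another distribution.

**Definition 3 (Positivity).** A distribution is *$\delta$-positive* if it has full support and $\Pr(X_i=a\mid \mathbf X_{[n]\setminus\{i\}})\ge\delta$ always holds, for all features $i$ and values $a$.

Given any set of other features, each value of $X_i$ then has probability between $\delta$ and $1-\delta$. Each domain has at most $1/\delta$ values. The condition allows strong dependence. For example, take an arbitrary distribution and independently replace each feature by a uniform value with probability $q\delta$. The result is $\delta$-positive.

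## 3 SHAP over Unknown Distributions

### 3.1 Equivalence to Predicting from Few Features

**Definition 4 (Prediction Depth).** The *prediction depth* of $(F,\Pr)$ is $d(\varepsilon)=\min\{t:\rho(t)\le\varepsilon\}$.

**Theorem 1.** *Let $F:\mathcal X\to[0,1]$ and $0<\varepsilon\le1/2$.*

1. *For every distribution, $m^*(\varepsilon)=O\big((d+1)^2q^d/\varepsilon^4\big)$, where $d=d(\varepsilon^2/160)$. This bound is achieved by an explainer that does not depend on the distribution and runs in time polynomial in $n$, $m$ and $1/\varepsilon$.*
2. *For every $\delta$-positive distribution,*
$$m^*(\varepsilon)\ \ge\ \varepsilon\cdot\exp\big(\min\{d(C\varepsilon),\,\varepsilon n\}/C\big),$$
*where $C$ depends only on $\delta$.*

Thus $m$ samples can certify the explanation essentially only when $O(\log m)$ random features already predict the output. We prove the lower bound next, and the upper bound in Section 5.

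### 3.2 Proof of Theorem 1 (2)

We construct an undetectable change of distribution that favors a secret group $\Lambda$ over a control group $\Lambda'$. We write $\mathrm{SHAP}'$ for scores under a distribution $\Pr'$.

**Proposition 2.** *There are $c,C>0$, depending only on $\delta$, with the following property. For every $\delta$-positive $\Pr$, every $F:\mathcal X\to[0,1]$ and every integer $T\ge1$, there is a random triple $(\Pr',\Lambda,\Lambda')$, with $(\Lambda,\Lambda')$ distributed as $(\Lambda',\Lambda)$, such that:*

*(a) For every $N$, the joint law of $(\Lambda,\Lambda')$ and $N$ samples from $\Pr'$ is within TV distance $N^2e^{-cT}$ of the law in which the samples come from $\Pr$, independently of $(\Lambda,\Lambda')$.*

*(b) Taking the expectation over the triple and an instance drawn from $\Pr'$,*
$$\Theta:=\mathbf E\big[F\cdot(\mathrm{SHAP}'(\Lambda)-\mathrm{SHAP}'(\Lambda'))\big]\ \ge\ c\,\rho(2T)-C\,(T/n+e^{-cT}).$$

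We first deduce the lower bound from the proposition. Take a sound explainer that uses $m$ samples and answers with probability at least $0.9$ under $\Pr$. Put $k=\lceil100\log(1/\varepsilon)\rceil$ and $N=km+1$. Choose $T=O(\log(m/\varepsilon))$ so that $N^2e^{-cT}\le\varepsilon^2$ and $Ce^{-cT}\le\varepsilon$.

Run the explainer $k$ times on samples from $\Pr'$, and use the last sample as the instance. Let $h(G)$ be the pointwise median of the answers $\hat\phi(G)$, clipped to $[-1/\varepsilon,1/\varepsilon]$. Put $h(G)=0$ if no run answers.

By Hoeffding's inequality, (a) and soundness, with probability at least $1-3\varepsilon^2$ at least $3k/4$ runs answer and at most $k/5$ answer incorrectly. On this event, at each instance, at least $3k/8-k/5\ge k/6$ correct runs are at least as far from $\mathrm{SHAP}'(G)$ as the median is. The median therefore has mean absolute error at most $6\varepsilon$, for every $G$. The exceptional event contributes at most $3\varepsilon^2\cdot2/\varepsilon$ to the distance between $h(G)$ and the clipped true score. By (1), clipping the true score changes it by at most $\varepsilon$ on average. Hence
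$$\mathbf E\,|h(G)-\mathrm{SHAP}'(G)|\le13\varepsilon\qquad\text{for }G=\Lambda\text{ and }G=\Lambda'.$$

If the $N$ samples were independent of $(\Lambda,\Lambda')$, then $F\cdot(h(\Lambda)-h(\Lambda'))$ would have mean zero by symmetry. By (a), its mean is at most $4\varepsilon$. So $\Theta\le30\varepsilon$, and (b) gives
$$c\,\rho(2T)\le31\varepsilon+CT/n.$$
Either $T\ge\varepsilon n$, or $\rho(2T)\le C'\varepsilon$ with $C'=(31+C)/c$. In both cases $\min\{d(C'\varepsilon),\varepsilon n\}\le2T=O(\log(m/\varepsilon))$, which is the lower bound.

It remains to prove the proposition. All constants below depend only on $\delta$. If the right side of (b) is not positive, we take $\Pr'=\Pr$ and $\Lambda=\Lambda'=\emptyset$. By choosing $C$ large, we may therefore assume that $T$ exceeds a large constant and that $T/n$ is below a small constant.

Let $a=\delta/2000$. Rounding $F$ down to a multiple of $1/\lceil e^{aT}\rceil$ changes $\Theta$ and $\rho$ by $O(e^{-aT})$, by (1). So we may also assume that $F$ takes at most $3e^{aT}$ values.

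**The construction.** Let $M_0=\lceil e^{\delta T/6}\rceil$ and $M_1=\lceil\delta^{-4T}\rceil$. Make the following random choices.

- Choose an integer $M\in(M_0,M_1]$ with probability $1/(H\cdot(M-1))$. The normalizing constant satisfies $H\le1+\log M_1=O(T)$.
- Choose $\alpha$ uniformly in $[1/3,2/3]$. Given $\alpha$, form $\Lambda$ and $\Lambda'$ independently, including each feature independently with probability $\alpha$.
- Draw independent rows $\mathbf Y^1,\dots,\mathbf Y^M$ from $\Pr$, and put $z_u=F(\mathbf Y^u)$.

The *table* $\mathcal T_\Lambda=(\mathbf Y^u_\Lambda,z_u)_{u\le M}$ shows the columns in $\Lambda$ and the outputs. Let $U$ be a uniform row index and $\mathbf X=\mathbf Y^U$. We define $\Pr'$ as the law of $\mathbf X$ given the table:
$$\Pr{}'=\frac1M\sum_{u=1}^M\Pr(\,\cdot\mid \mathbf X_\Lambda=\mathbf Y^u_\Lambda,\ F=z_u).$$

Samples from $\Pr'$ that use distinct rows are, after averaging over the table, independent samples from $\Pr$. This holds for every value of $(M,\Lambda,\Lambda')$. Among $N$ samples a row is repeated with probability at most $N^2/M_0$, which proves (a).

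Resampling a large hidden data set is a known device (Barber 2020; Lee and Barber 2021). To control the scores, we also hide columns and average over the dimensions of the table. This averaging is in the spirit of the area theorem of coding theory (Ashikhmin et al. 2004).

**The effect of one column.** For fixed $M,S,\Lambda$, define
$$\Psi_M(S,\Lambda)=\mathbf E\,\mathrm{Var}(z_U\mid\mathcal T_\Lambda,\mathbf X_S),\qquad \nabla_i(S)=\Psi_M(S,\Lambda\setminus\{i\})-\Psi_M(S,\Lambda\cup\{i\}).$$
Showing another column adds information, so $\nabla_i(S)\ge0$. Apply (2) to $\Pr'$ and average over the table. The mean of $F\cdot\mathrm{SHAP}'(\{i\})$ is then
$$e_i(\Lambda)=\mathbf E_\pi\big[\Psi_M(\pi^{<i},\Lambda)-\Psi_M(\pi^{<i}\cup\{i\},\Lambda)\big].$$
Averaging first over $\Lambda'$ and then over whether $i\in\Lambda$ gives
$$\Theta=\mathbf E\sum_i(\mathbf 1[i\in\Lambda]-\alpha)\,e_i(\Lambda)=\mathbf E\Big[\alpha(1-\alpha)\sum_i\big(\nabla_i(\pi^{<i}\cup\{i\})-\nabla_i(\pi^{<i})\big)\Big].$$
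Since $2/9\le\alpha(1-\alpha)\le1/4$, we obtain
$$\Theta\ge\tfrac29A-\tfrac14B,\qquad A=\sum_{t=1}^n\frac1t\,\mathbf E\sum_{i\in S_t}\nabla_i(S_t),\qquad B=\sum_{t=0}^{n-1}\frac1{n-t}\,\mathbf E\sum_{i\notin S_t}\nabla_i(S_t).\tag{3}$$
We show that $A$ is large and $B$ is small, using four claims. The first treats very short and very long tables.

**Claim 1.** *For fixed $M$, $S$ and $\alpha\ge1/3$,*
$$\mathrm{mse}(S)-\sqrt{\delta^{-|S|}/M}\ \le\ \mathbf E_\Lambda\Psi_M(S,\Lambda)\ \le\ Me^{-\delta|S|/3}.$$

*Proof.* The table and $\mathbf X_S$ determine $U$ unless another row agrees with $\mathbf X$ on $S\cap\Lambda$. This has probability at most $M(1-\delta)^{|S\cap\Lambda|}$, whose mean is $M(1-\alpha\delta)^{|S|}$. This proves the upper bound.

For the lower bound, let $g=F-v(S)$, with $v$ computed under $\Pr$. Then $\mathrm{mse}(S)-\Psi_M(S,\Lambda)$ is the mean square of $\mathbf E[g\mid\mathcal T_\Lambda,\mathbf X_S]$. Since $|g|\le1$, this is at most
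$$\mathbf E\,\big|\mathbf E[g\mid \mathbf Y^1,\dots,\mathbf Y^M,\mathbf X_S]\big|=\sum_{\mathbf x_S}\mathbf E\,\Big|\frac1M\sum_u g(\mathbf Y^u)\mathbf 1[\mathbf Y^u_S=\mathbf x_S]\Big|\le\sum_{\mathbf x_S}\sqrt{\frac{\Pr(\mathbf x_S)}M}.$$
The last step holds because the summands over $u$ are independent and centered. There are at most $\delta^{-|S|}$ values $\mathbf x_S$, and Cauchy–Schwarz finishes the proof. ∎

The next two claims compare the value of deleting a row with the value of showing a column. Condition on $(\mathcal T_\Lambda,\mathbf X_S)$. Let $w_u$ be the conditional probability of $U=u$, and put
$$\bar z=\sum_uw_uz_u,\qquad \beta_u=w_u(z_u-\bar z),\qquad Q_u=\frac{\beta_u^2}{1-w_u},$$
with $Q_u=0$ if $w_u=1$. We have $\sum_u\beta_u=0$. Also $|z_u-\bar z|\le1-w_u$, so $0\le Q_u\le w_u$.

**Claim 2.** $\Psi_M(S,\Lambda)-\Psi_{M-1}(S,\Lambda)=\frac1{M-1}\,\mathbf E\sum_uQ_u$.

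*Proof.* Reveal an index $J$ chosen uniformly among those different from $U$. Row $J$ becomes irrelevant, and the other rows form the experiment with $M-1$ rows. The event $J=u$ has conditional probability $(1-w_u)/(M-1)$, and it changes the conditional mean of $z_U$ by $-\beta_u/(1-w_u)$. The decrease in expected variance is the mean square of this change. ∎

For $i\in S\setminus\Lambda$, let $x_i$ be the observed value of feature $i$. Let $p_{u,i}$ be the probability under $\Pr$ that feature $i$ equals $x_i$, given that the features in $\Lambda$ equal $\mathbf Y^u_\Lambda$ and the output equals $z_u$.

**Claim 3.** *For $i\in S\setminus\Lambda$, we have $\nabla_i(S)\ge\frac13\,\mathbf E\sum_u(1-p_{u,i})Q_u$.*

*Proof.* Keep the conditioning on $(\mathcal T_\Lambda,\mathbf X_S)$ and write $p_u=p_{u,i}$. Column $i$ reveals the indicators $I_u=\mathbf 1[Y^u_i=x_i]$. Given $U$, they are independent, $I_U=1$, and $I_u$ has mean $p_u$ for $u\ne U$.

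Let $g$ be the expected decrease in the variance of $z_U$ when column $i$ is shown. By Cauchy–Schwarz, every function $V$ of that column satisfies
$$\mathbf E[(z_U-\bar z)V]^2\le g\cdot\mathbf E[V^2].$$

First take $V=\sum_u\beta_u(I_u-p_u)$. Then $\mathbf E[(z_U-\bar z)V]=\sum_u\beta_u^2(1-p_u)$. The cross terms in $\mathbf E[V^2]$ vanish, since given $U$ at least one of two distinct factors is centered. Thus
$$\mathbf E[V^2]=\sum_u\beta_u^2(1-p_u)\big((1-w_u)p_u+w_u(1-p_u)\big)\le\sum_u\beta_u^2(1-p_u).$$
It follows that $g\ge\sum_u\beta_u^2(1-p_u)$. So the rows with $w_u\le1/2$ contribute at most $2g$ to $\sum_u(1-p_u)Q_u$.

At most one row $u$ has $w_u>1/2$. For that row take $V=1-I_u$. Then $\mathbf E[V^2]=(1-w_u)(1-p_u)$ and $\mathbf E[(z_U-\bar z)V]=-(1-p_u)\beta_u$, so $(1-p_u)Q_u\le g$. Add the two bounds and take expectations. ∎

Positivity does not directly bound $p_{u,i}$, because we have conditioned on the output. Call row $u$ *typical* if $\Pr(F=z_u\mid \mathbf X_\Lambda=\mathbf Y^u_\Lambda)\ge e^{-2aT}$.

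**Claim 4.** *Row $U$ is atypical with probability at most $3e^{-aT}$. A typical row has $p_{u,i}>1-\delta/2$ for at most $T/12$ features $i$.*

*Proof.* The first statement follows from the bound on the number of values of $F$.

For the second, let $I$ be the set of such features, and suppose it is nonempty. For a fresh instance from $\Pr$, count the features $i\in I$ whose value differs from $x_i$. Given the values $\mathbf Y^u_\Lambda$ and the output $z_u$, Markov's inequality shows that this count is at most $3\delta|I|/4$ with probability at least $1/3$. Given only $\mathbf Y^u_\Lambda$, the count stochastically dominates a binomial variable with parameters $|I|$ and $\delta$. Chernoff's bound therefore gives
$$e^{-2aT}/3\le e^{-\delta|I|/32}.$$
Hence $|I|\le(32/\delta)(2aT+\log3)\le T/12$ for large $T$. ∎

**Putting it together.** We bound $A$ using only the terms with $T<t\le2T$. For such $t$, we have $|S_t\setminus\Lambda|\ge t/4$ except with probability $e^{-T/96}$. When this holds, Claim 4 gives $\sum_{i\in S_t\setminus\Lambda}(1-p_{u,i})\ge\delta t/12$ for every typical row. Since $Q_u\le w_u$, Claims 3 and 4 imply
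$$\frac1t\,\mathbf E\sum_{i\in S_t}\nabla_i(S_t)\ \ge\ \frac\delta{36}\Big(\mathbf E\sum_uQ_u-3e^{-aT}-e^{-T/96}\Big).$$
By Claim 2, the average over $M$ telescopes. Together with Claim 1, this gives
$$H\cdot\mathbf E\sum_uQ_u=\mathbf E\big[\Psi_{M_1}(S_t,\Lambda)-\Psi_{M_0}(S_t,\Lambda)\big]\ \ge\ \rho(2T)-\delta^T-2e^{-\delta T/6}.$$
There are $T$ values of $t$, and $H=O(T)$. Therefore $A\ge c\,\rho(2T)-Ce^{-cT}$.

To bound $B$, fix $M$ and $S$. Differentiating the multilinear polynomial $\mathbf E_\Lambda\Psi_M(S,\Lambda)$ gives the Margulis–Russo identity
$$\sum_{i=1}^n\mathbf E_\Lambda\nabla_i(S)=-\frac{d}{d\alpha}\mathbf E_\Lambda\Psi_M(S,\Lambda).$$
Average over $\alpha\in[1/3,2/3]$ and apply Claim 1 at $\alpha=1/3$. As all $\nabla_i(S)$ are nonnegative,
$$B\le3\sum_{t=0}^{n-1}\frac{\min\{1,M_1e^{-\delta t/3}\}}{n-t}.$$
The terms with $t\le n/2$ sum to $O(T/n)$, because $\log M_1=O(T)$. Since $T/n$ is small, $\log M_1\le\delta n/12$, and the other terms sum to $O(e^{-\delta n/12})=O(1/n)$.

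Substituting both bounds into (3) proves (b). This completes the proofs of Proposition 2 and Theorem 1 (2). ∎

### 3.3 Tractable Cases

**Corollary 3.** *Fix $\delta>0$. For each $n$, let $F_n$ be a $[0,1]$-valued model and $\Pr_n$ a $\delta$-positive distribution on $n$ features. The following are equivalent.*

1. *For every fixed $\varepsilon>0$, the sample complexity is polynomial in $n$.*
2. *For every fixed $\varepsilon>0$, the prediction depth is $O(\log n)$.*
3. *For every fixed $\varepsilon>0$, a sound polynomial-time explainer, given the values of $F_n$ on its samples, answers with probability at least $0.9$ under $\Pr_n$.*

Theorem 1 (2) shows that the first condition implies the second. Theorem 1 (1) shows that the second implies the third, which clearly implies the first. In the same way, $2^{o(n)}$ samples suffice at every fixed accuracy exactly when the depth is $o(n)$ at every fixed accuracy.

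**Corollary 4.** *Let $\Pr$ be a naive Bayes distribution whose class is a binary feature, and let $F$ return the class. Suppose that the two class-conditional laws of every other feature have TV distance at least $\gamma$. Then $m^*(\varepsilon)\le(1/\varepsilon)^{O(\gamma^{-2}\log q)}$, whatever $n$ is.*

*Proof.* For each other feature, choose an event whose probability is larger by $\gamma$ under class $1$. Count how many of these events occur among $t$ observed features. By Hoeffding's inequality, thresholding the count predicts the class with error at most $e^{-\gamma^2t/2}$. So $\rho(t)\le e^{-\gamma^2t/2}$, and Theorem 1 (1) applies. ∎

### 3.4 Intractable Cases

Let $\Pr$ be fully factorized, and let $S$ be a random set that contains each feature with probability at most $\eta$. Every function $f$ satisfies
$$\mathbf E_S\,\mathrm{Var}(\mathbf E[f\mid\mathbf X_S])\le\eta\,\mathrm{Var}(f).\tag{4}$$
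Indeed, in the orthogonal decomposition of $f$ (O'Donnell 2014, Chapter 8), the component indexed by a nonempty set survives only when $S$ contains that set.

**Corollary 5.** *There is $c>0$, depending only on $\delta$, such that every $\delta$-positive fully-factorized distribution and every $[0,1]$-valued model satisfy $m^*(\varepsilon)\ge\varepsilon e^{c\varepsilon n}$ for $0<\varepsilon\le c\,\mathrm{Var}(F)$.*

*Proof.* By (4), $\rho(t)\ge(1-t/n)\mathrm{Var}(F)$. Hence $d(\mathrm{Var}(F)/3)>n/2$, and Theorem 1 (2) applies. ∎

This includes linear models, decision trees, and the model that returns one binary feature. Their scores are easy to compute once independence is assumed. The corollary shows that exponentially many samples are needed to confirm those scores, even when the assumption is true.

## 4 Beyond Small Errors

Proposition 2 moves the scores by a small constant times the unexplained variance. One might still hope that the data identify which features receive most of the credit. We show that this also fails.

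Call a function $Z$ of $\mathbf X$ *$(\eta,\kappa)$-hidden* if
$$\mathbf E\,\mathrm{TV}\big(\mathrm{law}(Z\mid\mathbf X_S),\ \mathrm{law}(Z)\big)\le\kappa,$$
where $S$ contains each feature independently with probability $\eta$. Call a random distribution $\Pr'$ *$c$-indistinguishable* from $\Pr$ if $\lfloor e^{cn}\rfloor$ samples from one draw of $\Pr'$ are, averaged over that draw, within TV distance $e^{-cn}$ of as many samples from $\Pr$.

Suppose that $F=\Gamma(Z_1,\dots,Z_r)$, where the $Z_j:\mathcal X\to\{-1,1\}^b$ are arbitrary functions. We can regard $Z=(Z_1,\dots,Z_r)$ as the features of another prediction problem. Let $\phi_j$ be the SHAP score of $Z_j$ for the model $\Gamma$, under the law of $Z$ induced by $\Pr$. It is a function of the original instance.

**Theorem 6.** *For all $\varepsilon>0$ and $r$ there is $\kappa>0$ such that, for all $\delta,\eta\in(0,1)$ and $b$, there are $s_0,n_0,c>0$ with the following property.*

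*Let $\Pr$ be $\delta$-positive on $n\ge n_0$ features. Let $F=\Gamma(Z)$ take values in $[0,1]$, with $Z$ as above and $(\eta,\kappa)$-hidden. Let $G_1,\dots,G_r$ be any disjoint groups of at least $s_0$ features each. Then there is a random $\Pr'$, $c$-indistinguishable from $\Pr$, such that*
$$\mathbf E\big[(\mathrm{SHAP}'(G_j)-\phi_j)^2\big]\le\varepsilon\qquad\text{for all }j,$$
*and $\mathbf E[\mathrm{SHAP}'(G)^2]\le\varepsilon$ for each fixed group $G$ disjoint from all the $G_j$. Expectations are over $\Pr'$ and an instance drawn from it.*

The groups need have no connection with the functions $Z_j$ or with the model. The proof, in Appendix A, hides in the data a slightly wrong copy of a few features. A small coalition recovers this copy but learns little about $Z$. When a feature of $G_j$ is seen to contradict the copy, its location discloses $Z_j$, and that feature receives the credit. The construction borrows from steganography (Hopper et al. 2002) and from the wiretap channel (Wyner 1975).

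**Corollary 7.** *For all $\varepsilon,\delta>0$ and $r$ there are $s_0,n_0,c>0$ with the following property. Let $\Pr$ be $\delta$-positive and fully factorized on $n\ge n_0$ features, and let $F$ be any $[0,1]$-valued model. Choose disjoint groups $G_1,\dots,G_r$ of size at least $s_0$, and shares $\lambda_j\ge0$ summing to $1$. Then the conclusion of Theorem 6 holds with $\phi_j=\lambda_j(F-\mathbf E[F])$.*

*Proof.* Round $F$ to $b$ bits, and round the shares to multiples of $1/r'$ that sum to $1$. By (1), the resulting error is as small as we like for large $b$ and $r'$. Partition each group with a positive rounded share into $r'\lambda_j$ parts of nearly equal size.

For each of the $r'$ parts, let the new feature be the rounded output. By symmetry, each new feature has score $(F-\mathbf E[F])/r'$. Applying (4) to the indicator of each output value shows that $Z$ is $(\eta,\sqrt{\eta2^b})$-hidden for every $\eta$. Apply Theorem 6 to the parts, with accuracy $\varepsilon/(2r')^2$ and small enough $\eta$, and add the scores within each group. ∎

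For example, a model that simply returns a sensitive feature can have a score near zero for that feature. Conversely, a large enough group that the model never reads can receive almost the whole score.

## 5 SHAP on Empirical Distributions

We now prove Theorem 1 (1). The explainer samples permutations and truncates them, as in the Monte Carlo method of Ghorbani and Zou (2019). It needs the model only through its values on the samples.

Split the samples into two halves of size $m'=\lfloor m/2\rfloor$, and abstain if $m'<1600/\varepsilon^4$. Otherwise let $t\le n$ be the largest integer with $(t+1)^2q^t\le\varepsilon^2m'/1600$, and proceed as follows.

1. Let $\hat v(S)$ be the mean output over the rows of the first half that agree with the instance on $S$, or $0$ if there are none.
2. For each row of the second half, draw a uniform set $S$ of size $t$ and evaluate $(F-\hat v(S))^2$ at that row. Abstain if the average exceeds $\varepsilon^2/8$.
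3. Draw $P=\lceil400n/\varepsilon^2\rceil$ permutations. Answer with the formula for $\mathrm{SHAP}^{\le t}$, using $\hat v$ in place of $v$ and averaging over these permutations.

The answer can be evaluated at any instance in polynomial time.

Fix $S$, and consider a value of $\mathbf X_S$ of probability $p>0$ that occurs in $N$ rows. Given $N$, the mean squared error of $\hat v(S)$ at this value is at most $1/(N+1)$. Also $\mathbf E[1/(N+1)]\le1/(m'p)$. Summing over the values gives
$$\mathbf E\,\|\hat v(S)-v(S)\|^2\le q^{|S|}/m'.\tag{5}$$

**Soundness.** Given the first half, the average in Step 2 has mean at least $\rho(t)$. If $\rho(t)>\varepsilon^2/4$, Hoeffding's inequality bounds the probability of answering by $e^{-m'\varepsilon^4/32}<0.1$.

Suppose instead that $\rho(t)\le\varepsilon^2/4$, and let
$$\Xi=\Big\|\sum_i\big|\hat\phi_i-\mathrm{SHAP}^{\le t}(\{i\})\big|\Big\|.$$
By (5), replacing $v$ with $\hat v$ contributes at most $2(t+1)\sqrt{q^t/m'}\le\varepsilon/20$ to $\mathbf E[\Xi^2]^{1/2}$. The vector of true increments along one permutation has expected squared Euclidean length at most $1$. Sampling permutations therefore contributes at most $\sqrt{n/P}\le\varepsilon/20$. By Markov's inequality, $\Xi\le\varepsilon/2$ with probability at least $24/25$. In that case (1) shows that the answer is $\varepsilon$-correct.

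**Probability of answering.** Let $d=d(\varepsilon^2/160)$ and suppose that $m'\ge1600(d+1)^2q^d/\varepsilon^4$. Then $t\ge d$. By (5), the average in Step 2 has mean at most $\varepsilon^2/160+\varepsilon^2/1600$. By Markov's inequality, the explainer abstains with probability less than $0.1$. This completes the proof of Theorem 1. ∎

## 6 Perspectives and Conclusions

For bounded models and $\delta$-positive distributions, the prediction depth determines when data can certify a SHAP explanation. Whenever polynomially many samples suffice at every fixed accuracy, so does a polynomial-time computation on the empirical distribution. Otherwise any guarantee from polynomially many samples, at small enough constant accuracy, must rest on an assumption about the distribution.

This also bears on the choice between conditional and marginal SHAP (Janzing et al. 2020). A marginal score is the mean of a bounded function of one background sample. It can therefore be estimated from polynomially many samples under every distribution.

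Our lower bounds do not exclude accurate estimation within a trusted parametric family. The alternative distributions that we construct are not themselves $\delta$-positive, and it remains open how the characterization changes if soundness is required only for $\delta$-positive distributions. It would also be useful to close the gap between the accuracies $C\varepsilon$ and $\varepsilon^2/160$ in Theorem 1.

## A Proof of Theorem 6

We choose constants in the following order: $\kappa$ small in terms of $\varepsilon$ and $r$; $R$ large; $s\ge2R$ large; $\eta_0$ small; and finally $s_0$ and $n_0$ large.

We generate $\pi$ by giving the features independent uniform *arrival times* in $[0,1]$. Let $S^*$ be the set that arrives by time $\eta/2$.

**The construction.** There is a set $L$ with $|L|\ge\eta n/4+rs$ and $|L\cap G_j|\ge s$ for all $j$, such that
$$\mathbf E\,\mathrm{TV}\big(\mathrm{law}(Z\mid\mathbf X_{L\cup S^*}),\ \mathrm{law}(Z)\big)\le2\kappa.\tag{6}$$
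To see this, include each feature in $L$ independently with probability $\eta/2$. The size conditions hold with probability greater than $1/2$. The left side of (6) has mean at most $\kappa$, because expected TV distance is monotone in the observed set. Markov's inequality now gives a suitable $L$.

Fix $L$, choose sets $K_j\subseteq L\cap G_j$ of size $s$, and let $K=\bigcup_jK_j$. Given $\mathbf X\sim\Pr$, construct a record $W=(\tilde{\mathbf X},\ell)$ as follows.

- *Mark* each feature in $K$ independently with probability $R/s$.
- Let $\tilde{\mathbf X}$ equal $\mathbf X_L$, except that each marked value is advanced one step in a fixed cyclic order of its domain.
- Give each $i\in K_j$ a label $\ell_i\in\{-1,1\}^b$. It equals $Z_j$ if $i$ is marked, and is independent and uniform otherwise.

Take $M=\lceil e^{\delta\eta_0\eta n/8}\rceil$ independent copies of this experiment and a uniform index $U$. From now on, $\mathbf X$, $Z$, $W$ and the marks refer to copy $U$. Let $\Pr'$ be the law of $\mathbf X$ given the list of all $M$ records. As in Section 3.2, samples that use distinct records are independent samples from $\Pr$. So $\Pr'$ is $c$-indistinguishable from $\Pr$ for $c=\delta\eta_0\eta/24$.

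**The intended contributions.** Let $\tau_j$ be the position in $\pi$ of the first marked feature of $K_j$, or $\infty$ if there is none. Let $\sigma$ order $[r]$ by these positions, breaking ties by index. Let $P_j$ be the set of predecessors of $j$ in $\sigma$. With $u(J)=\mathbf E[F\mid Z_J]$ computed under $\Pr$, put
$$D_j=u(P_j\cup\{j\})-u(P_j).$$
Then $|D_j|\le1$ and $\sum_jD_j=F-\mathbf E[F]$.

We use four filtrations. Each includes all the arrival times.

- $\mathcal F_t$ also includes $\mathbf X_{S_t}$ and the list of records. Thus $\mathbf E[F\mid\mathcal F_t]$ is the value of $S_t$ under $\Pr'$.
- $\mathcal O_t$ also includes $\mathbf X_{S_t}$ and $\tilde{\mathbf X}$. These determine the marks in $S_t$.
- $\mathcal I_t$ adds to $\mathcal O_t$ the values $Z_k$ with $\tau_k\le t$.
- $\mathcal R_t$ adds to $\mathcal O_t$ all the labels $\ell$. It contains $\mathcal I_t$.

We show that $D_j$ is unpredictable just before position $\tau_j$. The first claim ignores the labels, and the second shows that they add little.

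**Claim 5.** *The maximum of $|\mathbf E[D_j\mid\mathcal I_t]|$ over all $t$ with $t<\tau_j$ and $t\le|S^*|$ has mean at most $4\sqrt\kappa$.*

*Proof.* Let $\mathcal H$ be generated by the arrival times, the marks, $\mathbf X_{L\cup S^*}$ and $Z_{P_j}$. Put $\xi=\mathbf E[D_j\mid\mathcal H]$.

Fix the arrival times and marks, which are independent of $\mathbf X$. The mean of $|\xi|$ is the mean of $D_j$ times a sign that depends on $(\mathbf X_{L\cup S^*},Z_{P_j})$. The latter mean would be zero if $Z$ and $\mathbf X_{L\cup S^*}$ were independent. Averaging and using (6), we obtain $\mathbf E[\xi^2]\le\mathbf E|\xi|\le4\kappa$.

The event $\{t<\tau_j,\ t\le|S^*|\}$ belongs to $\mathcal I_t$, and each of its $\mathcal I_t$-measurable subsets belongs to $\mathcal H$. On this event, therefore, $\mathbf E[D_j\mid\mathcal I_t]=\mathbf E[\xi\mid\mathcal I_t]$. Doob's $L^2$ maximal inequality gives the claim. ∎

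**Claim 6.** *With probability $1-O(s^{-1/16})$, every $t$ with $\pi_{t+1}\in K$ satisfies*
$$\big|\mathbf E[D_j\mid\mathcal R_t]-\mathbf E[D_j\mid\mathcal I_t]\big|\le2s^{-1/16}.$$
*The implied constant depends only on $R,r,b,\delta$.*

*Proof.* Fix the arrival times. The variable $D_j$ is a function of $H=(Z,\sigma)$, which has at most $2^{br}r!$ values. Let $p_t(h)$ be the probability of $H=h$ given $\mathcal O_t$. For an assignment $y$ to the labels in $K\setminus S_t$, let $a_t(h,y)$ be $2^{b|K\setminus S_t|}$ times the probability, given $\mathcal O_t$, that $H=h$ and these labels equal $y$. Writing $j(i)$ for the group of $i$, we have
$$a_t(h,y)=\mathbf E\Big[\mathbf 1[H=h]\prod_{\text{marked }i\notin S_t}\ \prod_{k=1}^b\big(1+Z_{j(i),k}\,y_{i,k}\big)\ \Big|\ \mathcal O_t\Big].$$

By Bayes' rule and positivity, a feature is marked with probability at most $\nu=2R/(\delta s)$, given $\tilde{\mathbf X}$ and the true values of all other features. By iteration, all features in a set $I\subseteq K\setminus S_t$ are marked with probability at most $\nu^{|I|}$ given $\mathcal O_t$.

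As a polynomial in $y$, the function $a_t(h,y)$ therefore has constant term $p_t(h)$. A monomial involving exactly the labels in $I$ has coefficient at most $\nu^{|I|}$ in absolute value.

The Bonami inequality states that a multilinear polynomial $f=\sum_Jf_Jy^J$ in uniform signs satisfies $\mathbf E[f^4]^{1/2}\le\sum_J3^{|J|}f_J^2$ (O'Donnell 2014, Chapter 9). For uniform $y$, it gives
$$\mathbf E_y\big[(a_t(h,y)-p_t(h))^4\big]^{1/2}\le\big(1+(4^b-1)\nu^2\big)^{rs}-1=O(1/s).$$
So $\Delta_t(y)=\sum_h|a_t(h,y)-p_t(h)|$ has fourth moment $O(s^{-2})$ under uniform labels.

The actual labels have density $\sum_ha_t(h,y)\le1+\Delta_t(y)$ with respect to uniform labels. Hence $\Delta_t>s^{-1/8}$ has probability at most $2s^{1/2}\,\mathbf E_y[\Delta_t^4]=O(s^{-3/2})$. There are $rs$ relevant positions, so this occurs at some position with probability $O(s^{-1/2})$.

For each $h$, stop the martingale $p_t(h)$ when it first falls to $s^{-1/16}$ or below. The probability that this happens and $H=h$ is at most $s^{-1/16}$. Summing over $h$ shows that $p_t(H)>s^{-1/16}$ for all $t$, except with probability $O(s^{-1/16})$.

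The law of $H$ given $\mathcal I_t$ is obtained by restricting $p_t$ to the values consistent with the disclosed $Z_k$ and normalizing. Its law given $\mathcal R_t$ is obtained in the same way from $a_t(\cdot,\ell_{K\setminus S_t})$, because the unmarked labels in $S_t$ are independent noise. The consistent set contains the true value of $H$. Outside the exceptional events, the two laws thus have $\ell_1$ distance at most $2\Delta_t/p_t(H)\le2s^{-1/16}$. ∎

**Putting it together.** Consider the event that all of the following hold.

1. No feature of $K$ arrives before time $\eta_0$.
2. Each $K_j$ has a marked feature in $S^*$.
3. No record other than record $U$ agrees with $\mathbf X$ on the features of $L\setminus K$ that arrive before time $\eta_0$.

This event fails with probability at most
$$rs\eta_0+re^{-R\eta/2}+Me^{-\delta\eta_0\eta n/4},$$
which our choice of constants makes as small as we like.

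Let $N^j_t=\mathbf E[D_j\mid\mathcal F_t]$. Whenever exactly one record agrees with $\mathbf X$ on $S_t\cap(L\setminus K)$, the index $U$ is known from $\mathcal F_t$, and so $N^j_t=\mathbf E[D_j\mid\mathcal R_t]$. On the event above, this applies to all $t\ge\tau_j-1$. At position $\tau_j$ the labels have disclosed $Z_k$ for all $k\in P_j\cup\{j\}$, so $N^j_{\tau_j}=D_j$. Claims 5 and 6 bound $N^j_{\tau_j-1}$.

Let $J_j=N^j_{\tau_j}-N^j_{\tau_j-1}$, with $J_j=0$ if $\tau_j=\infty$. We conclude that the constants can be chosen so that
$$\mathbf E\,|J_j-D_j|\le5\sqrt\kappa.$$

Now consider the orthogonal decomposition
$$D_j=N^j_0+\sum_{t=1}^n(N^j_t-N^j_{t-1})+(D_j-N^j_n).$$
The increments with $\pi_t\in K_j$ have total mean square at least $\mathbf E[J_j^2]\ge\mathbf E[D_j^2]-10\sqrt\kappa$. All the other terms together therefore have mean square at most $10\sqrt\kappa$.

Since $\pi$ is $\mathcal F_0$-measurable, selecting increments according to $\pi_t$ preserves orthogonality. Thus the sum of the increments of $N^j$ with $\pi_t\in G$ is within mean square $10\sqrt\kappa$ of $D_j$ if $K_j\subseteq G$. It is within the same distance of $0$ if $K_j\cap G=\emptyset$.

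Summing these increments over $j$ and averaging over the arrival times gives exactly $\mathrm{SHAP}'(G)$. Let $\bar D_j$ be the average of $D_j$ over the arrival times. By the triangle and Jensen inequalities,
$$\mathbf E\big[(\mathrm{SHAP}'(G_j)-\bar D_j)^2\big]\le10r^2\sqrt\kappa,$$
and $\mathbf E[\mathrm{SHAP}'(G)^2]\le10r^2\sqrt\kappa$ for $G$ disjoint from $K$. Choose $\kappa$ so that this bound is at most $\varepsilon/4$.

Finally, let $n_k$ be the number of marks in $K_k$. When all $n_k$ are positive, the order $\sigma$ is obtained by repeatedly choosing a remaining index $k$ with probability proportional to $n_k$. Each $n_k$ has mean $R$ and variance at most $R$. As $R$ grows, the law of $\sigma$ given the marks therefore converges in probability to the uniform law, uniformly in $s$.

For a uniform order, the average of $D_j$ is $\phi_j$ by definition. So $\mathbf E[(\bar D_j-\phi_j)^2]\le\varepsilon/4$ for large $R$. The triangle inequality completes the proof of Theorem 6. ∎
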